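\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\preck}{Prec$_{@k}$}

\title{The Price of Non-decomposability in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers for rare events are judged by non-decomposable measures such as the F-measure and precision at $k$, and they often have to decide one point at a time. We ask how well such a learner can score, on the predictions it actually makes, when the stream is adversarial. Earlier positive results assume i.i.d.\ data or use a different notion of regret. We first show that for every continuous measure of the confusion matrix, the minimax regret equals the value of a deterministic game in which label probabilities are announced in advance. We then characterize learnability. A smooth, strictly monotone multiclass measure admits vanishing regret if and only if a single cost matrix yields its optimal classifier for every distribution. This rules out the F-measure, the Jaccard index, balanced accuracy, the G-mean and the H-mean. Finally, we determine the minimax regret of the F-measure exactly: it is an algebraic number equal to $0.1147\ldots$. Two experts and an oblivious adversary suffice to force this regret. An efficient algorithm attains it against $N$ experts up to $\tilde O(\sqrt{\log N/P})$, where $P$ is the number of positives. We also obtain the exact value for every $F_\beta$ with $\beta\ge1$, the value $1/e$ for precision at small $k$, and all attainable multiplicative guarantees for the F-measure up to constant factors.
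\end{abstract}

\section{Introduction}
A fraud detector or a spam filter must act on each case as it arrives, and is evaluated later on the record of those actions. Because positives are rare, the evaluation usually uses a measure such as the F-measure or precision at $k$ (\preck). These measures are \emph{non-decomposable}: the value of one decision depends on all the others, including those not yet made. For point losses, online learning offers a guarantee that needs no assumption on the data. On any stream of length $T$, one can match the best of $N$ experts up to $O(\sqrt{\log N/T})$.

Kar, Narasimhan and Jain \cite{KNJ14} began the search for a counterpart of this guarantee for non-decomposable losses. They charge the current model for the increase in a surrogate loss caused by the newest point, and they prove that regret in these charges vanishes. Each charge scores all earlier points afresh with the current model, so the result does not bound the measure of the predictions that were issued. Later work bounds that quantity for i.i.d.\ data, and Kot{\l}owski et al.\ \cite{Kot24} give an example in which an adversary makes such a bound impossible. Two basic questions remain. Which measures can be learned against an adversary? For the others, how much must be lost?

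\subsection{Our Contributions}
Our first result removes learning from the problem. For every continuous measure, the minimax regret equals the value of a \emph{planning game} with no experts and no random labels (Theorem~\ref{thm:value}). Any strategy for that game can be turned into a learner at an additional cost that vanishes with $T$.

Our second result characterizes the learnable measures (Theorem~\ref{thm:char}). Under regularity conditions met by the usual smooth measures, and for any number of classes, regret can vanish exactly when the measure shares its optimal classifiers with one fixed point loss. With two classes, the measure must be a function of the class ratio and of a single weighted error count, on all predictions that beat the constant ones (Corollary~\ref{cor:binary}). In this sense, the only learnable measures are decomposable ones in disguise.

Our third result solves the game for the F-measure (Theorem~\ref{thm:F}). The minimax regret is
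\[
\max_{0\le c\le1}\ \frac{c(1-c)}{2c+\sqrt{2(1-c^2)}}=0.1147\ldots,
\]
for oblivious and adaptive adversaries alike. An optimal learner randomizes over a range of label probabilities, whereas the optimal batch classifier is a threshold. In contrast, every learner that is consistent on i.i.d.\ data has worst-case regret arbitrarily close to $1$ (Proposition~\ref{prop:iid}).

An additive bound says little when the best score $F^*$ is small, so we also find the multiplicative guarantees that can hold with high probability (Theorem~\ref{thm:mult}). A learner can always score $(F^*)^2$, and the exponent cannot be improved. If the class ratio is known, it can score a constant multiple of $\varphi(F^*)$ exactly when $\int_0^1\varphi(f)f^{-2}\,df<\infty$. For \preck, the minimax regret tends to $1/e$ when $1\ll k\ll T$ (Theorem~\ref{thm:preck}).

\subsection{Related Work}
For i.i.d.\ streams there are stochastic methods for surrogate objectives \cite{KNJ14,NKJ15} and plug-in methods for the measures themselves \cite{Busa15,Kot24,Online26}. The plug-in methods rest on the fact that optimal classifiers are cost-sensitive rules whose costs depend on the distribution \cite{Koy14,NRSA15}. Theorem~\ref{thm:char} shows that this dependence is the only obstacle to adversarial learning.

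Impossibility results are known for particular non-additive objectives, including risk-adjusted returns \cite{EKW06}, constrained rewards \cite{MTY09} and the example in \cite{Kot24}. Our lower bounds use their idea of a common prefix followed by different continuations. The usual remedy has been to weaken the benchmark \cite{MTY09,BMS10}. Positive results for global objectives \cite{EKMM09,RST11} need additional structure, such as convexity or subadditivity conditions. To our knowledge, neither a characterization of learnable confusion-matrix measures nor a nontrivial adversarial guarantee for the realized F-measure was known.

Several of our tools are borrowed. The forecaster in Lemma~\ref{lem:shadow} uses defensive forecasting \cite{VTS05}, in the form used for downstream decisions in \cite{NRRX23}, with the product weights of \cite{CMS07}. Replacing a repeated game by a deterministic one goes back to Vieille \cite{Vie92}, and playing against a simulated opponent appears in \cite{BS15}. We combine the level-set linearization of the F-measure \cite{PUG14} with a new choice of multipliers. Our \preck\ planner is a one-way trading rule \cite{EFKT01}, and its constant $1/e$ is familiar from robust pricing \cite{BerSch08}. The integral in Theorem~\ref{thm:mult} has an analogue in \cite{Daw11}.

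\section{Problem Formulation}
There are $m\ge2$ classes, a known horizon $T\ge2$, and a set $\HH$ of $N$ classifiers called experts. In round $t$ the learner sees a point $x_t$, predicts $\hat y_t\in[m]$, possibly at random, and then sees the label $y_t$. An \emph{oblivious} adversary fixes the stream in advance. An \emph{adaptive} one may use all earlier rounds, but not the learner's coins in the current round.

The learner's confusion matrix has entries $C_{ij}=\frac1T|\{t:y_t=i,\hat y_t=j\}|$, and $C^h$ denotes that of expert $h$. Let $\DD_\pi$ be the set of nonnegative $m\times m$ matrices with total sum $1$ and all row sums at least $\pi$. A \emph{measure} is a function $\Psi$ that is continuous on $\DD_\pi$ for each $\pi>0$. Larger values are better. We write $\omega_\pi$ for its modulus of continuity on $\DD_\pi$ in the entrywise maximum norm. The regret is
\[
\Reg=\max_{h\in\HH}\Psi(C^h)-\Psi(C).
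\]
Many measures are unstable when a class is almost absent. We therefore call a stream \emph{$\pi$-admissible} if every class has frequency at least $\pi$, and count the regret as zero on other streams. The \emph{price} of $\Psi$ is
\[
\rho(\Psi)=\sup_{\HH\text{ finite},\ \pi>0}\ \limsup_{T\to\infty}\ \inf_{\text{learner}}\ \sup_{\text{adaptive adversary}}\E[\Reg].
\]

\noindent\textbf{F-measure.} With two classes, let $\TP,\FP,\FN$ count true positives, false positives and false negatives, and let $P=\TP+\FN$. For $w=\beta^2/(1+\beta^2)$,
\[
F_\beta=\frac{\TP}{\TP+w\,\FN+(1-w)\FP},
\]
with $0/0=0$. The usual F-measure is $F_1$. We write $F$ for the learner's score and $F^*$ for that of the best expert.

\smallskip\noindent\textbf{Precision at $k$.} The learner must select exactly $k$ of the $T$ points and scores $\TP/k$. It is compared with the experts that select at most $k$ points. We treat this constrained measure separately in Section~\ref{sec:preck}.

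\section{Online Learning with Non-decomposable Measures}
Let $\Delta$ be the set of distributions on $[m]$, with vertices $e_1,\dots,e_m$. A distribution $\mu$ on $\Delta$ describes a population through the conditional label probabilities of its points. The confusion matrices of randomized classifiers on it, and the best score, are
\[
\CC(\mu)=\Big\{\int\eta\,b(\eta)^\top d\mu(\eta)\ :\ b:\Delta\to\Delta\text{ measurable}\Big\},\qquad \Psi^*(\mu)=\max_{C\in\CC(\mu)}\Psi(C).
\]

The \emph{planning game} has $n$ rounds. In round $t$ the adversary announces $\eta_t\in\Delta$ and the planner answers $a_t\in\Delta$. If $\mu$ is the empirical distribution of $\eta_1,\dots,\eta_n$, the planner pays
\[
\Psi^*(\mu)-\Psi\Big(\frac1n\sum_t\eta_ta_t^\top\Big)
\]
when $\frac1n\sum_t\eta_t$ has all entries at least $\pi$, and pays zero otherwise. This is a finite-horizon game of perfect information with bounded payoff. By backward induction it has a value $v_{n,\pi}$, and both sides have deterministic strategies that come arbitrarily close to it. Put $v(\Psi)=\sup_{n,\pi}v_{n,\pi}$.

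\subsection{Reduction to Planning}
Algorithm~\ref{alg} runs a planner on forecasts of its own making. The forecasts need not be accurate. They only have to reproduce the confusion matrices of the learner and of the experts.

For $h\in\HH\cup\{\text{learner}\}$, let $b^h_t\in\Delta$ be its prediction distribution in round $t$. For an expert this is $e_{h(x_t)}$, and for the learner it is the planner's answer $a_t$. Let $r^h_{t,ij}$ indicate that $y_t=i$ and $h$ predicts $j$, and let $\tilde r^h_{t,ij}=\eta_{t,i}\,b^h_{t,j}$. The \emph{real} and \emph{virtual} counts are $n^h_{ij}=\sum_tr^h_{t,ij}$ and $\tilde n^h_{ij}=\sum_t\tilde r^h_{t,ij}$. The algorithm keeps a weight for each tuple $\iota=(h,i,j,\sigma,\lambda)$ with $\sigma=\pm1$ and $\lambda\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$.

\begin{algorithm}[h]
\caption{Learning by planning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A deterministic planner; the grid $\Gamma=\{\eta\in\Delta:T\eta\text{ is integral}\}$
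\STATE $W_\iota\leftarrow1$ for all $\iota$
\FOR{$t=1,\dots,T$}
\STATE For $\eta\in\Gamma$, let $b^h(\eta)$ be the value $b^h_t$ would take if $\eta_t=\eta$, and let $G(\eta)=\sum_\iota W_\iota\,\sigma\lambda\,b^h_j(\eta)\,e_i$
\STATE Draw $\eta_t$ from a law on $\Gamma$ under which $\E\ip{e_y-\eta}{G(\eta)}\le\frac1T\sum_\iota W_\iota$ for all $y\in[m]$
\STATE Predict $\hat y_t\sim a_t$, where $a_t$ is the planner's answer to $\eta_1,\dots,\eta_t$, and observe $y_t$
\STATE $W_\iota\leftarrow W_\iota\,\big(1+\sigma\lambda(r^h_{t,ij}-\tilde r^h_{t,ij})\big)$ for all $\iota$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $\delta\in(0,1)$ and $\Lambda=\ln\big(2e\,m^2(N+1)\lceil\log_2T\rceil/\delta\big)$.

\begin{lem}\label{lem:shadow}
Algorithm~\ref{alg} is well defined. For every planner and every adaptive adversary, with probability at least $1-\delta$,
\[
\Big|\sqrt{n^h_{ij}}-\sqrt{\tilde n^h_{ij}}\Big|\le3\sqrt\Lambda\qquad\text{for all }h\in\HH\cup\{\text{learner}\}\text{ and all }i,j.
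\]
For $m=2$, a round takes $O(N\log T)$ arithmetic operations and $O(\log T)$ calls to the planner.
\end{lem}

See Appendix~\ref{app:shadow} for a proof. Small counts have small errors, which matters when positives are rare. The planner may have memory and may be discontinuous, so no convexity is required of $\Psi$.

\begin{thm}\label{thm:value}
Every measure satisfies $\rho(\Psi)=v(\Psi)$. Moreover, if $6m\sqrt{\Lambda/T}\le\pi/2$, there is a learner that, with probability at least $1-\delta$, has
\[
\Reg\le v(\Psi)+1/T+2\,\omega_{\pi/2}\big(6\sqrt{\Lambda/T}\big).
\]
\end{thm}

The proof is in Appendix~\ref{app:value}. Our upper bounds also hold for experts that depend on the past. For a binary class of Littlestone dimension $d$, there are at most $(T+1)^d$ such experts that reproduce every classifier of the class on every stream \cite{BPS09}. For these classes $\log N$ may therefore be replaced by $d\log(T+1)$.

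\subsection{Which Measures Admit Vanishing Regret}
A \emph{cost matrix} is an $m\times m$ matrix with zero diagonal and positive off-diagonal entries. It defines the point loss $\ip LC=\sum_{ij}L_{ij}C_{ij}$.

\begin{defn}\label{def:reg}
A measure is \emph{regular} if both of the following hold.
\begin{enumerate}
\item Among matrices with equal row sums, the error-free matrix $I/m$ is its only maximizer.
\item It is continuously differentiable at every entrywise positive $C$. There, for $i\ne j$, its derivative $L(C)_{ij}$ in the direction that moves mass from entry $(i,j)$ to entry $(i,i)$ is positive.
\end{enumerate}
\end{defn}
The second condition says that correcting an error helps. With $L(C)_{ii}=0$, it makes $L(C)$ a cost matrix.

\begin{thm}\label{thm:char}
For a regular measure $\Psi$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every finite $\HH$ and every $\pi>0$, some learner has expected regret at most $o(1)$ against all oblivious adversaries.
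\item[(ii)] There is a cost matrix $L$ such that, for every $\mu$ with positive class frequencies, every minimizer of $\ip L\cdot$ over $\CC(\mu)$ maximizes $\Psi$ over $\CC(\mu)$.
\item[(iii)] $\rho(\Psi)=0$.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:char} for a proof. The adversary opens with a short prefix that contains every label probability. A learner without regret must classify this prefix as the final optimal classifier would. That commits it to one set of decision regions, whatever follows.

Together with Theorem~\ref{thm:value}, this gives a dichotomy for regular measures that are Lipschitz on each $\DD_\pi$. The worst-case regret is either $O(\sqrt{\Lambda/T})$ or bounded away from zero. For two classes, condition (ii) takes a simple form.

\begin{cor}\label{cor:binary}
A regular binary measure has $\rho(\Psi)=0$ if and only if there is a $\theta\in(0,1)$ with the following property. On the confusion matrices whose cost $\theta C_{\mathrm{FP}}+(1-\theta)C_{\mathrm{FN}}$ is at most that of both constant classifiers, $\Psi$ depends only on this cost and on the class ratio.
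\end{cor}

Near the error-free matrices, a learnable measure must thus exchange false positives for false negatives at one fixed rate. For $F_\beta$ and the Jaccard index this rate varies with the score; for $F_1$ it is $F/(2-F)$. For balanced accuracy, the G-mean and the H-mean, it tends to the class ratio as the errors vanish. All of these measures are regular, so none of them admits vanishing regret.

\section{Minimax Regret for the F-measure and \preck}
We now compute the price of specific measures. In this section $\eta$ and $a$ are scalars: the probability of a positive label and the probability of a positive prediction.

\subsection{The F-measure}
Let $\beta\ge1$, so that $\frac12\le w<1$, and define
\begin{equation}\label{eq:R}
R=R_\beta=\max_{0\le c\le1}\ \frac{c(1-c)}{2\big(c+\sqrt{w(1-c^2)}\big)}.
\end{equation}
Numerically, $R_1\approx0.1147$ and $R_2\approx0.099$. Our planner has no memory. Given $\eta$, it sets $u=\eta/(1-w)$ and answers
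\begin{equation}\label{eq:rule}
a(u)=\min\Big\{1,\ \frac{w\,u\,(u-R)_+}{R},\ \frac{4wRu}{(1-R-u)_+^2}\Big\},
\end{equation}
where the last term is infinite for $u\ge1-R$. For $F_1$ it predicts negative when $\eta\le0.057$, predicts positive when $\eta\ge0.27$, and randomizes in between.

\begin{thm}\label{thm:F}
For every $\beta\ge1$ we have $\rho(F_\beta)=R_\beta$. More precisely:
\begin{enumerate}
\item[(a)] Against any adaptive adversary, Algorithm~\ref{alg} with the planner \eqref{eq:rule} satisfies, with probability at least $1-\delta$,
\[
F\ge F^*-R_\beta-48\sqrt{\Lambda/P}.
\]
\item[(b)] There is a class of two experts such that, for every $\epsilon>0$, there is a $\pi>0$ with the following property. For all large $T$, every learner has expected regret at least $R_\beta-\epsilon$ on some fixed $\pi$-admissible stream.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:F} for a proof. Part (a) needs no lower bound on the fraction of positives, and it depends on $T$ only through $\log\log T$.

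The constant comes from two opposing threats. Suppose the learner has accepted a fraction $a$ of some doubtful points. The adversary may continue with positives that cannot be detected, which penalizes a small $a$. It may instead continue with obvious positives, which penalizes a large $a$. The number $R_\beta$ is the least regret at which both threats can be met for every $\eta$. The main work is to show that no longer strategy of the adversary does better.

A learner cannot hedge in this way and also be optimal on i.i.d.\ data.

\begin{prop}\label{prop:iid}
Consider $F_1$ and the two experts of Theorem~\ref{thm:F}(b). Suppose a learner has vanishing expected regret on every i.i.d.\ source. Then for every $\epsilon>0$ and all large $T$, its expected regret is at least $1-\epsilon$ on some fixed $\pi$-admissible stream, where $\pi>0$ depends only on $\epsilon$.
\end{prop}

\subsection{Multiplicative Guarantees}
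Fix $\beta=1$, and let $\varphi:[0,1]\to[0,1]$ be continuous and nondecreasing. Call $\varphi$ \emph{attainable} if, for every finite $\HH$ and $\pi>0$, some learner achieves $F\ge\varphi(F^*)-o(1)$ with probability $1-o(1)$, uniformly over fixed $\pi$-admissible streams.

\begin{thm}\label{thm:mult}
\begin{enumerate}
\item[(a)] The planner $a=\eta$ gives $\sqrt F\ge F^*-36\sqrt{\Lambda/P}$ with probability at least $1-\delta$. A positive multiple of $\varphi$ is attainable if and only if $\varphi(f)=O(f^2)$ as $f\to0$.
\item[(b)] Suppose the learner is told $P/T$ in advance, to within $T^{-1/3}$. Then a positive multiple of $\varphi$ is attainable if and only if $\int_0^1\varphi(f)f^{-2}\,df<\infty$.
\end{enumerate}
\end{thm}

See Appendix~\ref{app:mult} for a proof. Knowing the class ratio improves the guarantee from $(F^*)^2$ to, for example, a multiple of $F^*/\log^2(e/F^*)$. It still does not give a constant fraction of $F^*$.

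\subsection{Precision at $k$}\label{sec:preck}
\begin{thm}\label{thm:preck}
For \preck, some learner has regret at most $1/e+O(\sqrt{\Lambda/k})$ with probability at least $1-\delta$. Conversely, for every integer $J$ with $3\le J\le T/k$, there are $J$ experts against which every learner has expected regret at least $1/e-1/J$ on some fixed stream.
\end{thm}

The proof is in Appendix~\ref{app:preck}.

We close with the limits of these results. Theorem~\ref{thm:value} identifies the price of every measure, but we have not evaluated it for $F_\beta$ with $\beta<1$ or for the G-mean. Our running times are linear in the number of experts. Our model concerns irrevocable decisions, so measures of real-valued scores, such as partial AUC, lie outside it.

\appendix

\section{Proof of Lemma~\ref{lem:shadow}}\label{app:shadow}
Let $W=\sum_\iota W_\iota$ at the start of a round. All weights are positive, and $\|G(\eta)\|_1\le W/2$. For any label distribution $q\in\Delta$ there is an $\eta\in\Gamma$ with $\|q-\eta\|_\infty\le1/T$, so that $\ip{q-\eta}{G(\eta)}\le W/T$. By the minimax theorem for finite games, the law in step 4 exists.

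Given $\eta_t=\eta$ and $y_t=y$, the expected increase of $W$ over the draw of $\hat y_t$ is exactly $\ip{e_y-\eta}{G(\eta)}$. The label does not depend on this round's coins, so $\E W$ grows by a factor of at most $1+1/T$ per round. Initially $W=2m^2(N+1)\lceil\log_2T\rceil$. By Markov's inequality, with probability at least $1-\delta$ every final weight is at most $e^\Lambda$.

On this event fix $h,i,j$ and drop these indices. Put $S=n+\tilde n\le2T$. We have $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $(r_t-\tilde r_t)^2\le r_t+\tilde r_t$. Using both signs $\sigma$ gives
\[
|n-\tilde n|\le\lambda S+\Lambda/\lambda
\]
for each $\lambda$ in the grid. If $S\le4\Lambda$, then $|\sqrt n-\sqrt{\tilde n}|\le2\sqrt\Lambda$ directly. Otherwise $\lambda^*=\sqrt{\Lambda/S}$ lies in $[1/T,1/2)$, and some grid point lies in $[\lambda^*,2\lambda^*]$. It gives $|n-\tilde n|\le3\sqrt{\Lambda S}$. Dividing by $\sqrt n+\sqrt{\tilde n}\ge\sqrt S$ proves the bound.

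For $m=2$, take $y\in\{0,1\}$ and scalar $\eta$. The inner product in step 4 is $(y-\eta)\gamma(\eta)$, where $|\gamma|\le W/2$ and $\gamma$ is an affine function of the planner's answer. Its two coefficients take $O(N\log T)$ operations to compute. If $\gamma(0)\le0$ choose $\eta=0$, and if $\gamma(1)\ge0$ choose $\eta=1$. Otherwise bisection finds adjacent grid points $\eta_0<\eta_1$ with $\gamma(\eta_0)>0\ge\gamma(\eta_1)$. Mix them so that $\E\gamma=0$. Then $\E(y-\eta)\gamma=-\E(\eta-\eta_0)\gamma\le W/T$. \qed

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
\textbf{Upper bound.} Run Algorithm~\ref{alg} with a planner that is $1/T$-optimal for the game with parameters $(T,\pi/2)$. Let $\tilde C$ and $\tilde C^h$ be the virtual counts divided by $T$, and let $\mu$ be the empirical law of the forecasts. On the event of Lemma~\ref{lem:shadow}, real and virtual matrices differ entrywise by at most $\xi=6\sqrt{\Lambda/T}$. If the stream is $\pi$-admissible, all of them lie in $\DD_{\pi/2}$, because $m\xi\le\pi/2$. Since $\tilde C^h\in\CC(\mu)$, with $\omega=\omega_{\pi/2}(\xi)$ we get
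\[
\Psi(C^h)\le\Psi^*(\mu)+\omega\le\Psi(\tilde C)+v(\Psi)+1/T+\omega\le\Psi(C)+v(\Psi)+1/T+2\omega .
\]
Regret is bounded on admissible streams, so taking $\delta=1/T$ shows $\rho\le v$.

\smallskip\noindent\textbf{Lower bound.} An adversary can make the stream inadmissible, so $\rho\ge0$. Fix $n,\pi$ and $0<\epsilon<v_{n,\pi}$. Take a planning adversary that forces a payoff of at least $v_{n,\pi}-\epsilon$. This payoff is positive, so its plays meet the frequency condition.

Fix an integer $q$. Let the points be the pairs in $[n]\times[q]$, and let $\HH$ consist of all maps from them to $[m]$. Divide the rounds into $n$ blocks of $q$ equal sub-blocks, ignoring fewer than $nq$ leftover rounds. In sub-block $l$ of block $t$, present the point $(t,l)$ with labels drawn independently from $\eta_t$. After block $t$, pass the empirical law $a_t$ of the learner's predictions in that block to the planning adversary, which returns $\eta_{t+1}$.

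Each label is independent of the current prediction given the past. By the Azuma--Hoeffding inequality, the following hold with probability $1-o(1)$. The learner's matrix is within $o(1)$ of $\frac1n\sum_t\eta_ta_t^\top$, and the label frequencies in every sub-block are within $o(1)$ of the corresponding $\eta_t$. In particular the stream is $\pi/2$-admissible.

Any answers $b_1,\dots,b_n\in\Delta$ can be rounded to multiples of $1/q$ and then realized by a member of $\HH$. Hence some expert scores at least $\Psi^*(\mu)-\omega_{\pi/2}(2/q)$ for large $T$. The expected regret is therefore at least $v_{n,\pi}-\epsilon-\omega_{\pi/2}(2/q)-o(1)$. Let $q\to\infty$ and $\epsilon\to0$. \qed

\section{Proofs of Theorem~\ref{thm:char} and Corollary~\ref{cor:binary}}\label{app:char}
Under (ii), the planner that answers with a prediction of least expected cost pays zero. Thus $v(\Psi)=0$, and Theorem~\ref{thm:value} gives (iii). Clearly (iii) implies (i). It remains to derive (ii) from (i).

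\smallskip\noindent\textbf{Preliminaries.} The set $\CC(\mu)$ is compact and convex, with support function $M\mapsto\int\max_j(\eta^\top M)_j\,d\mu$. Hence it varies continuously, in Hausdorff distance, under weak convergence of $\mu$. Also $\CC(s\mu+(1-s)\nu)=s\CC(\mu)+(1-s)\CC(\nu)$.

For a cost matrix $L$, let $Q_j(L)$ be the set of $\eta\in\Delta$ at which prediction $j$ has least expected cost. This region is a polytope. Near $e_j$, prediction $j$ is the unique best one. Moving any point of $Q_j(L)$ toward $e_j$ also makes $j$ the unique best one, so such points are dense in $Q_j(L)$.

Let $U$ be the uniform law on $\Delta$. Ties between predictions have $U$-measure zero. Therefore $\ip L\cdot$ has a unique minimizer $B(L)$ on $\CC(U)$, and $B(L)$ is entrywise positive. If $B(L)=B(L')$, the best rule for $L$ is also best for $L'$ at $U$-almost every $\eta$. It follows that
\begin{equation}\label{eq:regions}
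B(L)=B(L')\quad\Longrightarrow\quad Q_j(L)=Q_j(L')\text{ for all }j .
\end{equation}

\noindent\textbf{Step 1: one answer to the prefix serves every continuation.} Fix $s\in\{\frac12,\frac13,\dots\}$. For $B\in\CC(U)$ and finitely supported $\nu$, define
\[
\mathrm{gap}(B,\nu)=\Psi^*(sU+(1-s)\nu)-\max_{B'\in\CC(\nu)}\Psi(sB+(1-s)B')\ \ge0 .
\]
All matrices here lie in $\DD_{s/m}$. We claim that some $B_s\in\CC(U)$ has zero gap for every such $\nu$.

Suppose not. The gap is continuous in $B$. By compactness there are $\nu_1,\dots,\nu_J$ and $\epsilon>0$ with $\max_l\mathrm{gap}(B,\nu_l)\ge2\epsilon$ for all $B\in\CC(U)$. Replace $U$ and the $\nu_l$ by nearby finitely supported laws with rational weights. By uniform continuity the bound persists with $\epsilon$ in place of $2\epsilon$.

Now use the block construction of Appendix~\ref{app:value}, with the label probabilities fixed in advance. The first $s$-fraction of the blocks represents $U$. The rest represents $\nu_l$, for a uniformly random $l$. The learner's behavior on the prefix is independent of $l$. Given that behavior, up to an error of $\omega_{s/(2m)}(2/q)+o(1)$, its regret is nonnegative for every $l$ and at least $\epsilon$ for some $l$. For large $q$ and $T$ its expected regret exceeds $\epsilon/(2J)$. By averaging, the same holds on some fixed stream, which contradicts (i).

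\smallskip\noindent\textbf{Step 2: finding the cost matrix.} Let $\nu_0$ be uniform on the $m$ points $(1-\gamma)e_i+\gamma\mathbf 1/m$. By Definition~\ref{def:reg}(1) and continuity, for a small fixed $\gamma>0$ every maximizer of $\Psi$ on $\CC(\nu_0)$ is close to $I/m$. Its columns are then nonzero. They are combinations of positive vectors, so the maximizer is entrywise positive.

By Step 1, for each $s$ some $C_s=sB_s+(1-s)B'_s$ with $B'_s\in\CC(\nu_0)$ is optimal for $sU+(1-s)\nu_0$. Along a subsequence $s\to0$, these matrices converge to a maximizer $C_0$ on $\CC(\nu_0)$. For small $s$ in this subsequence $C_s$ is entrywise positive, and $L_s:=L(C_s)$ converges to the cost matrix $L:=L(C_0)$.

Row sums are constant on the convex set $s\CC(U)+(1-s)\CC(\nu_0)$. First-order optimality thus says that $C_s$ minimizes $\ip{L_s}\cdot$ on it. Each summand must then be a minimizer on its own set. Hence $B_s=B(L_s)$, and in particular $B_s$ is entrywise positive.

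\smallskip\noindent\textbf{Step 3: the cost matrix works for every population.} Let $\nu$ be finitely supported with positive class frequencies. Assume that each support point has a unique best prediction under $L$, and let $B_\nu$ be the confusion matrix of that rule.

By Step 1, some $C=sB_s+(1-s)B'$ with $B'\in\CC(\nu)$ is optimal for $sU+(1-s)\nu$. It is entrywise positive because $B_s$ is. First-order optimality for $L'=L(C)$ gives two facts: $B_s=B(L')$, and $B'$ minimizes $\ip{L'}\cdot$ on $\CC(\nu)$. By \eqref{eq:regions}, $L'$ and $L_s$ have the same regions. For small $s$, each support point of $\nu$ lies in exactly one region of $L_s$, the same one as under $L$. So $B'=B_\nu$. Letting $s\to0$ gives $\Psi(B_\nu)=\Psi^*(\nu)$.

Finally, any minimizer of $\ip L\cdot$ on any $\CC(\mu)$ arises from a joint law of $(\eta,j)$ with $\eta\in Q_j(L)$ almost surely. That law is a weak limit of finitely supported laws in which $j$ is always the unique best prediction. Continuity gives (ii). \qed

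\smallskip\noindent\textbf{Proof of Corollary~\ref{cor:binary}.} Up to scaling, a binary cost matrix has the stated form, and its best rule thresholds $\eta$ at $\theta$.

Assume (ii), and let $C$ have cost $\kappa$ at most that of both constant classifiers. This means $\theta C_{\mathrm{FP}}\le(1-\theta)C_{\mathrm{TP}}$ and $(1-\theta)C_{\mathrm{FN}}\le\theta C_{\mathrm{TN}}$. Realize the predicted positives by mass $C_{\mathrm{FP}}/(1-\theta)$ at $\eta=\theta$ and the rest at $\eta=1$. Realize the predicted negatives by mass $C_{\mathrm{FN}}/\theta$ at $\eta=\theta$ and the rest at $\eta=0$. The resulting population $\mu$ has mass $\kappa/(\theta(1-\theta))$ at $\theta$, so it is determined by $\kappa$ and the class ratio. Since $C$ has least cost in $\CC(\mu)$, we have $\Psi(C)=\Psi^*(\mu)$.

Conversely, assume the stated property. Let $C$ have least cost in some $\CC(\mu)$, and let $C'\in\CC(\mu)$. Correct a common fraction of both kinds of errors in $C'$ until its cost equals that of $C$. By regularity and continuity this does not decrease $\Psi$. By assumption the result scores $\Psi(C)$. Thus (ii) holds. \qed

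\section{Proofs of Theorem~\ref{thm:F} and Proposition~\ref{prop:iid}}\label{app:F}
\subsection{Properties of the planner}
Put
\[
\underline a(u)=\Big(\frac{u-R}{u+R}\Big)^2,\qquad \bar a(u)=\frac{4wRu}{(1-R-u)_+^2}.
\]
We need three numerical facts:
\begin{equation}\label{eq:num}
R>0.09,\qquad R<1/4,\qquad wR>1/17.6 .
\end{equation}
The first follows from \eqref{eq:R} with $c=\frac12$ and $w\le1$. The second follows from $c+\sqrt{w(1-c^2)}\ge\sqrt w$, which gives $R\le1/(8\sqrt w)$. For the third, $w$ times the expression in \eqref{eq:R} increases with $w$. At $w=\frac12$ and $c=0.42$ it exceeds $0.0573$.

\begin{lem}\label{lem:rule}
Write $z=u/R$. Then $a(u)\ge\underline a(u)$ for $z\ge1$, and $a(u)\ge\min\{1,\frac14+\frac3{20}(z-3)\}$ for $z\ge3$.
\end{lem}
\begin{proof}
We check each term of \eqref{eq:rule}. For $R\le u<1-R$, set $s=u+R$ and $c=(u-R)/s$. Then $R=s(1-c)/2$ and $4Ru=s^2(1-c^2)$. Inequality $R\ge c(1-c)/\big(2(c+\sqrt{w(1-c^2)})\big)$, which holds by \eqref{eq:R}, becomes
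\begin{equation}\label{eq:tangent}
2\sqrt{wRu}\ \ge\ c\,(1-s).
\end{equation}
This says $\bar a(u)\ge c^2=\underline a(u)$.

The middle term of \eqref{eq:rule} is $wRz(z-1)$. By \eqref{eq:num} it is at least $\underline a(u)$ provided that $z(z+1)^2\ge17.6(z-1)$. With $x=z-1\ge0$, the difference of the two sides is
\[
x^3+5x^2-9.6x+4=x(x-0.8)^2+(6.6x^2-10.24x+4).
\]
The quadratic has negative discriminant, so the difference is positive. Since also $\underline a\le1$, the first claim follows.

For the second claim, both nonconstant terms are convex in $z$ for $z\ge3$, and both are at least $\underline a(3R)=\frac14$ at $z=3$. Their slopes in $z$ at that point are $5wR>0.28$ and
\[
\bar a(3R)\Big(\frac13+\frac{2R}{1-4R}\Big)\ge\frac14\Big(\frac13+\frac{0.18}{0.64}\Big)>\frac3{20}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:key}
For every $f\in(R,1)$, with $g=f-R$, there is a $\lambda\ge0$ such that
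\begin{equation}\label{eq:key}
a(u)(u-g)-gwu\ \ge\ \lambda\big[(u-f)_+-fwu\big]\qquad\text{for all }0\le u\le\tfrac1{1-w}.
\end{equation}
\end{lem}
\begin{proof}
With $\tau=w(\lambda f-g)$, inequality \eqref{eq:key} reads
\[
a(u)(u-g)+\tau u\ge\lambda(u-f)_+ .
\]
We will always have $\tau\ge0$, so this is immediate for $g\le u\le f$. We check $u<g$ and $u>f$ in three cases.

\smallskip\noindent\textbf{Case 1: $f\le2R$.} Take $\lambda=g/f$, so $\tau=0$. If $u<g$, then $u<R$ and $a(u)=0$. If $u>f$, use $a\ge\underline a$ together with the identity
\[
(u-R)^2f(u-g)-(u+R)^2g(u-f)=Ru\,(u+R-2f)^2\ \ge0 .
\]

\noindent\textbf{Case 2: $2R<f\le4R$.} Take $\lambda=f/(4R)$, so $\tau=w(g-R)^2/(4R)$. If $u<g$, the middle term of \eqref{eq:rule} and the AM--GM inequality give
\[
a(u)(g-u)\le\frac{wu}R(u-R)_+(g-u)\le\tau u .
\]
If $u>f$, it suffices to show $a(u)\ge\lambda(u-f)/(u-g)$. With $z=u/R$ and $Y=(u-g)/R\le z-1$, the right side equals
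\[
\frac14\Big(z+2-Y-\frac{z+1}Y\Big).
\]
This increases in $Y$ up to $Y=\sqrt{z+1}$, where its value is $\frac14(\sqrt{z+1}-1)^2$. There are three ranges of $z$.
\begin{itemize}
\item If $z\le3$, then $z-1\le\sqrt{z+1}$, so the right side is at most its value at $Y=z-1$. That corresponds to $f=2R$ and $\lambda=\frac12$, which Case 1 covers.
\item If $3\le z\le8$, the convex function $\frac14(\sqrt{z+1}-1)^2$ lies below its chord $\frac14+\frac3{20}(z-3)$. Lemma~\ref{lem:rule} applies.
\item If $z\ge8$, then $a(u)=1\ge\lambda$.
\end{itemize}

\noindent\textbf{Case 3: $f>4R$.} Take $\lambda=(1-g)/(1-f)$, so $\tau=wR/(1-f)$. If $u<g$, the positive numbers $g-u$ and $1-f$ sum to $1-R-u$. By AM--GM, $a(u)(g-u)\le\bar a(u)(g-u)\le\tau u$.

If $u>f$, use $(1-g)(u-f)=(1-f)(u-g)+R(u-1)$ to rewrite the required inequality as
\[
(1-a(u))\,(u-g)\,(1-f)\le R\,\big(1-(1-w)u\big).
\]
For $z\ge8$ the left side is zero and the right side is nonnegative. For $z<8$, Lemma~\ref{lem:rule} bounds the left side by
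\[
\tfrac3{20}(8-z)\cdot R(z-3)\cdot(1-4R)\le R(1-4R).
\]
The right side is at least $R(1-4R)$, since $(1-w)u\le u/2\le4R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}(a)}
Let $\tilde F$ be the learner's score computed from virtual counts, and let $\tilde F^*$ be the best virtual score of an expert. With $u_t=\eta_t/(1-w)$, answers $b_t\in[0,1]$ have virtual score $\sum_tb_tu_t\big/\sum_t(wu_t+b_t)$.

If this is at least $f\in(R,1)$ for some expert, then $\sum_tu_t>0$ and $\sum_t[(u_t-f)_+-fwu_t]\ge0$. Summing \eqref{eq:key} over $t$ gives $\tilde F\ge f-R$. Hence $\tilde F\ge\tilde F^*-R$.

We now pass to real counts. Observe that $\sqrt{F_\beta}$ is the first coordinate of $\mathbf z/\|\mathbf z\|$, where
\[
\mathbf z=\big(\sqrt{\TP},\sqrt{w\FN},\sqrt{(1-w)\FP}\big),\qquad\|\mathbf z\|^2\ge P/2 .
\]
By Lemma~\ref{lem:shadow}, the virtual vector satisfies $\|\mathbf z-\tilde{\mathbf z}\|\le3\sqrt{2\Lambda}$. The corresponding unit vectors differ by at most $2\|\mathbf z-\tilde{\mathbf z}\|/\|\mathbf z\|$. So for the learner and for each expert,
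\begin{equation}\label{eq:transfer}
\big|\sqrt F-\sqrt{\tilde F}\big|\le12\sqrt{\Lambda/P},\qquad|F-\tilde F|\le24\sqrt{\Lambda/P}.
\end{equation}
If $\tilde{\mathbf z}=0$, the right sides exceed $1$ and these bounds are trivial. Applying \eqref{eq:transfer} to the learner and to the best expert proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:F}(b)}
There are three points, called low, middle and high. Expert $h_1$ predicts positive on the middle and high points, and $h_2$ on the high point only.

\smallskip\noindent\textbf{Parameters.} Let $c$ attain the maximum in \eqref{eq:R}. For $0<c\le\frac13$, the logarithmic derivative of that expression is at least $\frac1c-\frac1{1-c}-\frac1{\sqrt w}\ge\frac32-\sqrt2>0$. Thus $c>\frac13$. Put
\[
s=\frac{2R}{1-c}=\frac{c}{c+\sqrt{w(1-c^2)}}<1,\qquad u=s-R=\frac{s(1+c)}2,\qquad D=\frac{2wu}{1-s}.
\]
Equality holds in \eqref{eq:tangent}, that is, $c^2=4wRu/(1-s)^2=2RD/(1-s)$. Since $u/R=(1+c)/(1-c)>2$, we have $D/c=\sqrt{wu/R}\ge1$. Also $wu\le ws\le\sqrt w\,c\le c$.

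\smallskip\noindent\textbf{The streams.} Fix a small $\epsilon'>0$. Let $n$ be a small constant fraction of $T$, chosen so that all the streams below fit. We measure counts in units of $(1-w)n$. The prefix consists of $n$ middle points, each positive independently with probability $(1-w)u$. It contains $u$ units of positives in expectation. One of two continuations follows.
\begin{itemize}
\item[A.] Low points, each positive with probability $\epsilon'$, as many as bring the expected number of positives to $c/w$ units.
\item[B.] $D-wu$ units of high points, all positive.
\end{itemize}
The remaining rounds contain negative low points.

Let $a$ be the fraction of the prefix that the learner predicts positive. It does not depend on the continuation. By the Azuma--Hoeffding inequality, with probability $1-o(1)$ the stream is $\pi$-admissible for a fixed $\pi>0$, and the following statements hold up to $o(1)$.

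Under A, expert $h_1$ scores $u/(1+c)=s/2$. Predicting positive on low points adds to the numerator of $F$ at most $\epsilon'/(1-w)$ times what it adds to the denominator. So the learner scores at most $au/(c+a)+\epsilon'/(1-w)$.

Under B, expert $h_2$ scores $(D-wu)/D=(1+s)/2$. The learner does best by accepting all high points and no low ones, so it scores at most $(au+D-wu)/(D+a)$.

Up to $\epsilon'/(1-w)+o(1)$, the two regrets are therefore at least
\[
r_A(a)=\frac s2-\frac{au}{c+a},\qquad r_B(a)=\frac{1-s+2R}2\cdot\frac a{D+a}.
\]

\noindent\textbf{The saddle point.} Substitution gives $r_A(c^2)=s(1-c)/2=R$. Using $c^2=2RD/(1-s)$ gives $r_B(c^2)=R$. The derivatives have the form $r_A'=-k_A/(c+a)^2$ and $r_B'=k_B/(D+a)^2$ with $k_A,k_B>0$. Choose $p\in(0,1)$ so that $pr_A+(1-p)r_B$ has zero derivative at $a=c^2$. At any $a$, its derivative has the sign of
\[
(1-p)k_B\Big(\frac{c+a}{D+a}\Big)^2-pk_A,
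\]
which is nondecreasing in $a$ because $D\ge c$. Hence $pr_A(a)+(1-p)r_B(a)\ge R$ for all $a\in[0,1]$.

Choosing A with probability $p$ thus forces expected regret at least $R-\epsilon'/(1-w)-o(1)$. By averaging, some fixed stream does so as well. \qed

\subsection{Proof of Proposition~\ref{prop:iid}}
Consider the i.i.d.\ source of middle points that are positive with a small probability $\gamma$. A learner that accepts a fraction $a$ of them scores $2a\gamma/(a+\gamma)+o(1)$. This is strictly increasing in $a$, and $h_1$ has $a=1$. Vanishing regret therefore forces $a\to1$ in probability.

Replace the last $\sqrt\gamma\,T$ rounds by positive high points. With probability $1-o(1)$, the learner now scores at most $2(\gamma+\sqrt\gamma)/(1-\sqrt\gamma)+o(1)$. Expert $h_2$ scores at least $2/(2+\sqrt\gamma)-o(1)$. Take $\gamma$ small and average over the labels. \qed

\section{Proof of Theorem~\ref{thm:mult}}\label{app:mult}
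Both lower bounds use streams with random labels and a common prefix, as in Appendix~\ref{app:F}. For each of finitely many continuations, attainability and concentration give an inequality for the learner's acceptance fractions on the prefix. Each inequality holds with probability $1-o(1)$, so they hold simultaneously in some run. We then let $T\to\infty$ and $\epsilon'\to0$ and use compactness. We state only the limiting inequalities.

\smallskip\noindent\textbf{(a) Upper bound.} For $a_t=\eta_t$ we have $\tilde F=\sum\eta_t^2/\sum\eta_t$. For any $b_t\in[0,1]$, Cauchy--Schwarz and AM--GM give
\[
\frac{2\sum b_t\eta_t}{\sum\eta_t+\sum b_t}\le\frac{2\sqrt{\sum\eta_t^2\sum b_t}}{2\sqrt{\sum\eta_t\sum b_t}}=\sqrt{\tilde F}.
\]
So $\sqrt{\tilde F}\ge\tilde F^*$, and \eqref{eq:transfer} yields the stated bound. In particular, if $\varphi=O(f^2)$, a positive multiple of $\varphi$ is attainable.

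\smallskip\noindent\textbf{(a) Lower bound.} Let $\varphi$ be attainable and not identically zero. Pick $f_0<1$ with $\varphi(f_0)>0$, and $M$ with $2M/(2M+1)\ge f_0$. Present $n$ middle points with label probability $\gamma$, of which the learner accepts a fraction $a$.

If low points then bring the number of positives to $n$, expert $h_1$ scores $\gamma$ and the learner scores at most $2a\gamma$. If instead $M\gamma n$ positive high points follow, $h_2$ scores $2M/(2M+1)$ and the learner scores at most $2(M+1)\gamma/a$. Hence
\[
\varphi(\gamma)\le2a\gamma\le4(M+1)\gamma^2/\varphi(f_0).
\]

\noindent\textbf{(b) Upper bound.} Suppose the integral is finite and $\varphi\not\equiv0$. By monotonicity, $\varphi(f)=O(f)$, and there is a $\kappa>0$ for which the numbers $q_j=\kappa2^j\varphi(\min\{1,2^{1-j}\})$, $j\ge0$, sum to $1$. Let $\bar P$ be the announced number of positives. The planner accepts points with $\eta\in(2^{-j-1},2^{-j}]$ until it has accepted a total of $q_j\bar P$ of them, splitting the last one if necessary.

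For large $T$, Lemma~\ref{lem:shadow} gives $\bar P/2\le\sum\eta_t\le2\bar P$. Since also $\sum a_t\le\bar P$, we have $\tilde F\ge2\sum a_t\eta_t/(3\bar P)$. Let $f=\tilde F^*$. Then $\sum(\eta_t-f/2)_+\ge\frac f2\sum\eta_t\ge f\bar P/4$.

If every point with $\eta_t>f/2$ was fully accepted, then $\sum a_t\eta_t\ge f\bar P/4$. Otherwise some budget with $2^{-j}>f/2$ was exhausted, and $\sum a_t\eta_t\ge2^{-j-1}q_j\bar P\ge\kappa\varphi(f)\bar P/2$. Thus $\tilde F\ge\min\{f/6,\kappa\varphi(f)/3\}$, which is at least a constant multiple of $\varphi(f)$. Now apply \eqref{eq:transfer} and the continuity of $\varphi$.

\smallskip\noindent\textbf{(b) Lower bound.} Let $\varphi$ be attainable. If $\varphi(\frac14)=0$, the integral is finite, so assume $\varphi(\frac14)>0$. Announce $\bar P$, a small constant fraction of $T$. Present phases $j=J,J-1,\dots,1$. Phase $j$ has $\bar P$ copies of a new point with label probability $4^{-j}$, and there is one expert per phase, which selects that phase only.

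The adversary may stop after any phase. It then adds low points that bring the expected number of positives to $\bar P$, followed by negatives. If it stops after phase $j$, the expert for that phase scores $4^{-j}$. So the acceptance fractions $a_i\in[0,1]$ satisfy
\[
\varphi(4^{-j})\le\frac{2\sum_{i\ge j}a_i4^{-i}}{1+\sum_{i\ge j}a_i}\qquad(1\le j\le J).
\]
The case $j=1$ gives $\sum_ia_i\le1/\varphi(\frac14)$. Dropping the denominators and summing over $j$,
\[
\sum_{j=1}^J4^j\varphi(4^{-j})\le\frac83\sum_ia_i\le\frac8{3\varphi(1/4)} .
\]
This bound does not depend on $J$. The integral over $[4^{-j-1},4^{-j}]$ is at most $3\cdot4^j\varphi(4^{-j})$, so the whole integral is finite. \qed

\section{Proof of Theorem~\ref{thm:preck}}\label{app:preck}
\textbf{Upper bound.} Let $z_t=\frac1k\sum_{l\le t}a_l$. The planner takes the largest $a_t\in[0,1]$ with $e^{z_t-1}\le\eta_t$, and takes $a_t=0$ if there is none. Then $z_T\le1$.

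Put $p=e^{z_T-1}$. Any point with $\eta_t>p$ is fully accepted, so $(\eta_t-p)_+\le a_t(\eta_t-e^{z_t-1})$ for all $t$. Also $\sum_ta_te^{z_t-1}\ge k\int_0^{z_T}e^{z-1}dz=k(p-1/e)$. Hence, for any $b_t\in[0,1]$ with $\sum b_t\le k$,
\[
\sum_tb_t\eta_t\le pk+\sum_t(\eta_t-p)_+\le\sum_ta_t\eta_t+k/e .
\]

We may assume $\Lambda\le k$, since the claim is otherwise trivial. By Lemma~\ref{lem:shadow}, real and virtual counts of selected positives and negatives differ by $O(\sqrt{k\Lambda})$, for Algorithm~\ref{alg} and for each eligible expert. In particular, the algorithm selects at most $k+O(\sqrt{k\Lambda})$ points. The learner follows it with two exceptions. It refuses selections beyond the $k$th, and it selects all remaining points when that is needed to reach $k$. This loses at most $O(\sqrt{k\Lambda})$ true positives.

\smallskip\noindent\textbf{Lower bound.} Use phases $j=1,\dots,J$ of $k$ rounds each, and let expert $j$ select phase $j$. Draw $j^*\in[J]$ with $\Pr[j^*\ge j]=\min\{1,J/(ej)\}$. In phase $j\le j^*$, labels are positive independently with probability $j/J$. All later labels are negative.

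Let $k_j$ be the learner's expected number of selections in phase $j$ when $j^*=J$, so that $\sum_jk_j\le k$. It behaves in the same way in phase $j$ whenever $j^*\ge j$. Its expected precision is therefore
\[
\frac1k\sum_jk_j\,\frac jJ\,\Pr[j^*\ge j]\le\frac1e .
\]
Expert $j^*$ has expected precision
\[
\frac1J\sum_{j=1}^J\min\Big\{1,\frac J{ej}\Big\}\ge\int_0^1\min\Big\{1,\frac1{ex}\Big\}dx-\frac1J=\frac2e-\frac1J .
\]
Subtracting and averaging over streams proves the claim. \qed

\end{document}
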